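# Predetermined step sizes improve the rate exponent of the gradient-projection algorithm exactly when the Hölder exponent exceeds 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the last iterate of the gradient-projection algorithm with predetermined positive step sizes in a real Hilbert space. The objective is convex, and its gradient is assumed $\nu$-Hölder continuous only on the feasible set. We prove that the exponent in the classical dimension-free rate $n^{-(1+\nu)/2}$ can be improved by the choice of steps if and only if $\nu>1/2$. For such $\nu$ we construct accelerated schedules. For $\nu=1$ they attain the silver rate $n^{-\log_2(1+\sqrt2)}$, although the interpolation inequality behind earlier proofs fails in this setting. For $\nu\le1/2$ the obstruction is present even without constraints. Split feasibility and convexly constrained linear inverse problems are treated as applications.

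**MSC:** 90C25; 65K05; 47J25; 90C60

**Keywords:** gradient-projection algorithm; long steps; Hölder continuous gradient; lower bound; Hilbert spaces

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The metric projection $P_C$ satisfies

$$\langle x-P_Cx,\,P_Cx-z\rangle\ge0,\qquad x\in H,\ z\in C.\tag{1.1}$$

**Definition 1.1** Let $0<\nu\le1$ and $M>0$. A convex function $f:C\to\mathbb R$ is *$(\nu,M)$-smooth on $C$* if it is Fréchet differentiable relative to $C$, with a gradient $\nabla f:C\to H$ such that
$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu,\qquad x,y\in C.$$

For such a function,
$$0\le D(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le M\|y-x\|^{1+\nu}.\tag{1.2}$$

Suppose that $f$ has minimum value $f^*$ and a nonempty set $\Gamma$ of minimizers. The gradient-projection algorithm is
$$x_{k+1}=P_C(x_k-h_k\nabla f(x_k)),\qquad x_1\in C.\tag{1.3}$$

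**Definition 1.2** A *schedule* is a finite list of positive steps. Its *error* is the supremum of $f-f^*$ at the last iterate of (1.3). The supremum runs over all $H$, all $C$, all $(\nu,1)$-smooth $f$ on $C$, and all $x_1$ with $\operatorname{dist}(x_1,\Gamma)\le1$. We write $\mathcal E_\nu(n)$ for the infimum of the errors of schedules with at most $n$ steps.

For a general $M$ and a distance bound $R$, the steps are multiplied by $R^{1-\nu}/M$ and the error by $MR^{1+\nu}$.

Building on Xu [1], Cai and Shehu [2] proved strong convergence of an anchored combination of (1.3) with a strictly pseudocontractive mapping. Their objective is given only on $C$, its gradient is $L$-Lipschitz, and their steps vary freely in a compact subinterval of $(0,2/L)$. They close by discussing the slowness of (1.3). This raises the question of how much speed can be gained from the steps alone, and how much smoothness on $C$ is needed for it. The classical rate is $n^{-(1+\nu)/2}$; see Nesterov [3].

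For Lipschitz gradients on the whole space, occasional long steps are known to help (Grimmer [4]). Altschuler and Parrilo [5] obtained the *silver rate* $n^{-\log_2(1+\sqrt2)}$. Zhang and Jiang [6] and Grimmer, Shu and Wang [7] developed rules for concatenating schedules, and Bok and Altschuler [8] extended the silver rate to projected and proximal steps. More recently, Ma and Chen [9] proved a lower bound for schedules in the Lipschitz case. Local smoothness on a large ball about a minimizer is treated in [10] by extending the objective.

The analyses in [4–8] use the interpolation inequality
$$D(y,x)\ge\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\tag{1.4}$$
for convex functions with $L$-Lipschitz gradient on $H$. It is unavailable when $\nu<1$. Drori [11] showed that it can also fail for $\nu=1$ when $C\ne H$, and Remark 2.12 shows that no fixed multiple of $L$ restores it.

We determine the values of $\nu$ for which a schedule can improve the classical exponent:

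- if $\nu<1/2$, then $\mathcal E_\nu(n)$ has exact order $n^{-(1+\nu)/2}$;
- if $\nu=1/2$, then $\mathcal E_\nu(n)=n^{-3/4+o(1)}$;
- if $\nu>1/2$, then $\mathcal E_\nu(n)=O(n^{-p})$ for an explicit $p>(1+\nu)/2$, and one may take $p=\log_2(1+\sqrt2)$ when $\nu=1$.

To our knowledge, neither acceleration for $\nu<1$ nor the existence of a positive threshold was known.

We take $M=R=1$ in Section 2. For $\nu<1$ we put $s=2/(1-\nu)$. The letters $K$ and $c$ denote positive constants that may change between occurrences. They depend only on the parameters fixed in the statement, never on $n$, $f$, $C$ or the schedule.

## 2 Main results

We begin with estimates for one step. For $x\in C$ and $h>0$ set
$$q_h(x)=\max\{2\langle\nabla f(x),v\rangle-\|v\|^2:\ x-hv\in C\},\qquad
\varepsilon(h)=\sup_{r\ge0}\Big(\frac6\nu r^{1+\nu}-\frac{r^2}h\Big).$$
The quantity $q_h(x)$ is nonnegative and nonincreasing in $h$, while $\varepsilon$ is nondecreasing. If $\nu<1$, then $\varepsilon(h)=Kh^{s-1}$. If $\nu=1$, then $\varepsilon(h)=0$ for $h\le1/6$.

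**Lemma 2.1** *Let $y=P_C(x-h\nabla f(x))$ and $v=(x-y)/h$. Then $\|v\|^2\le q_h(x)$, and for all $z\in C$,*
$$2h(f(x)-f(z))+\|y-z\|^2\le\|x-z\|^2+h^2q_h(x),\tag{2.1}$$
$$2(f(x)-f(y))=h\big(q_h(x)+\|v\|^2\big)-2D(y,x),\tag{2.2}$$
$$2h(f(y)-f(z))+\|y-z\|^2\le\|x-z\|^2+h\varepsilon(h).\tag{2.3}$$

*Proof* The maximum defining $q_h(x)$ is attained at $v$, which gives (2.2). By convexity and (1.1),
$$f(x)-f(z)\le h\langle\nabla f(x),v\rangle+\langle v,y-z\rangle.$$
Since $2h\langle v,y-z\rangle=\|x-z\|^2-\|y-z\|^2-h^2\|v\|^2$, we get (2.1). Taking $z=x$ gives $\|v\|^2\le q_h(x)$. Finally, (2.3) follows from (2.1), (2.2) and (1.2). □

The next lemma is our substitute for the Baillon–Haddad theorem. It requires no interior points.

**Lemma 2.2** *Let $x,y,y-w\in C$ and $\Delta=\nabla f(y)-\nabla f(x)$. Then*
$$\langle\Delta,w\rangle\le\frac19\langle\Delta,y-x\rangle+\frac9\nu\|w\|^{1+\nu}.$$

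*Proof* Put $r=8/9$, $y_k=x+r^k(y-x)$ and $z_k=y_k-r^kw$. These points lie in $C$. With $\Delta_k=\nabla f(y_k)-\nabla f(y_{k+1})$,
$$\begin{aligned}r^k\langle\Delta_k,w\rangle&=D(z_k,y_k)+D(y_k,y_{k+1})-D(z_k,y_{k+1})\\&\le r^{k(1+\nu)}\|w\|^{1+\nu}+r^k(1-r)\langle\Delta_k,y-x\rangle.\end{aligned}$$
Divide by $r^k$, sum over $k\ge0$, and use $1-r^\nu\ge\nu/9$. □

**Lemma 2.3** *In the notation of Lemma 2.1,*
$$h\,q_{h/2}(y)\le h\|v\|^2-\tfrac43D(y,x)+9\varepsilon(h).$$

*Proof* Put $\Delta=\nabla f(y)-\nabla f(x)$ and $\Theta=\langle\Delta,y-x\rangle\ge D(y,x)$. Suppose that $y-\frac h2v'\in C$, and let $w=\frac h3(v'-v)$. Then $y-w=\frac23(y-\frac h2v')+\frac13x\in C$. By (1.1), $\langle\nabla f(x),v'\rangle\le\langle v,v'\rangle$. Hence
$$h\big(2\langle\nabla f(y),v'\rangle-\|v'\|^2\big)\le h\|v\|^2-2\Theta+6\langle\Delta,w\rangle-\frac9h\|w\|^2.$$
By Lemma 2.2, the right side is at most $h\|v\|^2-\frac43\Theta+9\varepsilon(h)$. □

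**Definition 2.4** Let $0\le d\le S^2$ and $e\ge0$. A schedule with sum $S$ is an *$(S,d,e)$-block* if, for every $(\nu,1)$-smooth $f$ and every starting point $x\in C$, its last iterate $y$ satisfies
$$2S(f(y)-f(z))+\|y-z\|^2+(S^2-d)\,q_{S/4}(y)\le\|x-z\|^2+e,\qquad z\in C.\tag{2.4}$$

**Lemma 2.5** *For an integer $k\ge0$, the $k+1$ steps $2^{-k}S,\,2^{-k}S,\,2^{1-k}S,\dots,S/2$ form an $(S,4^{-k}S^2,36S\varepsilon(S))$-block. For $k=0$ the list is the single step $S$.*

*Proof* By (2.3), a single step $h$ is an $(h,h^2,h\varepsilon(h))$-block. It therefore suffices to show that appending the step $a$ to an $(a,d,e)$-block gives a $(2a,d,e+36a\varepsilon(a))$-block.

Let the block lead from $x$ to $u$, and the new step from $u$ to $y=u-av$. Combining (2.4), (2.1) and (2.2) gives
$$4a(f(y)-f(z))+\|y-z\|^2+X\le\|x-z\|^2+e,$$
where $X=(2a^2-d)q_a(u)+2a^2\|v\|^2-4aD(y,u)$. Since $q_a(u)\ge\|v\|^2$ and $4a^2-d\ge3a^2$, Lemma 2.3 gives
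$$X\ge(4a^2-d)\Big(\|v\|^2-\frac4{3a}D(y,u)\Big)\ge(4a^2-d)q_{a/2}(y)-36a\varepsilon(a).\qquad\square$$

Placing a long step between two schedules is the idea of [5–7]. The following version uses only convexity, so the long step creates no smoothness error of its own.

**Lemma 2.6** *Concatenate an $(a,d_1,e_1)$-block, a step $h$, and a $(b,d_2,e_2)$-block, where $a/4\le h<b$. Put*
$$S=a+h+b,\qquad\mu=\frac{S+a}{b-h}=\frac{S^2-a^2}{b^2-h^2}.$$
*If $\mu h^2=a^2-d_1$, then the result is an $(S,\,d_1+\mu d_2,\,e_1+\mu e_2)$-block.*

*Proof* Let $x$ be the starting point, and let the two blocks end at $u$ and $y$. Put $X=(b^2-d_2)q_{b/4}(y)-h^2q_h(u)-e_2$. Adding (2.1) for the middle step to (2.4) for the second block gives
$$2h(f(u)-f(z))+2b(f(y)-f(z))+\|y-z\|^2+X\le\|u-z\|^2.\tag{2.5}$$
The sum of the cases $z=u$ and $z=y$ is $(b-h)(f(u)-f(y))\ge X$. Now add (2.4) for the first block to (2.5). Since $1+2(a+h)/(b-h)=\mu$, we obtain
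$$2S(f(y)-f(z))+\|y-z\|^2+\mu X+(a^2-d_1)q_h(u)\le\|x-z\|^2+e_1.$$
The terms in $q_h(u)$ cancel. It remains to use $\mu b^2=S^2-d_1$ and $q_{b/4}\ge q_{S/4}$. □

**Theorem 2.7** *Let $1/2<\nu\le1$. Choose $t\in(0,1/2)$ such that $\beta=(1-t)/(1+t)$ satisfies $t+\beta^\nu<1$; every sufficiently small $t$ qualifies. Define $\theta\in(0,1)$ by*
$$t^\theta+\beta^{\nu\theta}=1.\tag{2.6}$$
*Then*
$$\mathcal E_\nu(n)\le Kn^{-p},\qquad p=\frac1\theta-\frac{1-\nu}2>\frac{1+\nu}2.$$
*For $\nu=1$ and $t=\sqrt2-1$, this gives $p=\log_2(1+\sqrt2)$.*

*Proof* Small $t$ qualify because $t+\beta^\nu=1-(2\nu-1)t+O(t^2)$.

*Step 1: auxiliary exponents.* At $\alpha=0$, the function $\alpha\mapsto t^{\theta+\alpha}+\beta^{\nu\theta}(1-t)^{-\alpha}$ equals $1$. Its derivative there is
$$t^\theta\log t-(1-t^\theta)\log(1-t)\le t\log t-(1-t)\log(1-t)<0.$$
We can therefore fix $\alpha>0$ and $\theta'\in(0,\theta)$ with
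$$t^{\theta'+\alpha}+\beta^{\nu\theta'}(1-t)^{-\alpha}\le1.\tag{2.7}$$
Fix also $\eta>0$ with $\theta'':=\theta'+\alpha\eta<\theta$.

*Step 2: the schedule.* We build a binary tree with labels $(S,\delta,\sigma)$ and root $(S_0,1,\sigma_0)$, where $\sigma_0\ge1$. Each node will carry an $(S,\delta S^2,e)$-block for some $e$.

If $\sigma\le1$, the node is a leaf. It carries the block of Lemma 2.5 with $k=\lceil\log_4(1/\delta)\rceil$. Otherwise put
$$\delta_1=\min\{\delta/t,\ \sigma^{-\eta}/4\},\quad a=tS,\quad d_1=\delta_1a^2,$$
$$\tau=\Big(\frac{a^2-d_1}{S^2-d_1}\Big)^{1/2},\quad b=\frac{S-a}{1+\tau},\quad h=\tau b.$$
The left child is $(a,\delta_1,t\sigma)$ and the right child is $(b,(1-t)\delta,\beta^\nu\sigma)$. Their schedules are joined by the step $h$.

We have $t(1-\delta_1)\le\tau\le t$. Hence
$$\beta\le b/S\le\beta(1+\delta_1),\qquad h<b,\qquad h/a\ge3\beta/4\ge1/4.$$
The definition of $\tau$ gives $\mu h^2=a^2-d_1$ and $\mu b^2=S^2-d_1\le S^2$. Thus Lemma 2.6 applies, and
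$$d_1+\mu(1-t)\delta b^2\le\delta S^2,\qquad e\le e_1+(S/b)^2e_2.$$

*Step 3: the number of steps.* By (2.6), the sum of $\sigma^\theta$ over the leaves is $\sigma_0^\theta$. Every leaf has $\sigma\ge\min(t,\beta)$, so there are at most $K\sigma_0^\theta$ leaves. Splitting a node multiplies its contribution to $\sum\sigma^{\theta''}$ by a fixed factor greater than $1$. Telescoping gives $\sum_{\rm internal}\sigma^{\theta''}\le K\sigma_0^\theta$.

Put $Y=\sigma^{\theta'}\delta^{-\alpha}$. By (2.7), the values of $Y$ at two children sum to at most the value of $Y+4^\alpha\sigma^{\theta''}$ at their parent. Therefore $\sum_{\rm leaves}\delta^{-\alpha}\le K\sigma_0^\theta$. A leaf has at most $K\delta^{-\alpha}$ steps, so the whole schedule has at most $K_1\sigma_0^\theta$ steps for a constant $K_1$.

*Step 4: the error.* For a leaf with sum $S_v$, let $w_v$ be the product of the factors $(S/b)^2$ over the right turns on the path to it. The root error satisfies $e\le36\sum_vw_vS_v\varepsilon(S_v)$.

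A left turn multiplies $w^{(1-\nu)/2}S$ by $t$, and a right turn multiplies it by $(b/S)^\nu\le\beta^\nu(1+\delta_1)$. Along any path $\sum\delta_1\le K$, because $\sigma$ decreases geometrically. Thus
$$w_v^{(1-\nu)/2}S_v\le KS_0/\sigma_0.$$
Choose $S_0=c\,\sigma_0^{\theta p}$ with $c$ small. If $\nu=1$, all $S_v\le1/6$, so $e=0$. If $\nu<1$, then $e\le K\sigma_0^\theta(S_0/\sigma_0)^s\le1$.

In both cases (2.4) bounds the error of the schedule by $1/S_0$. For $n\ge K_1$ take $\sigma_0=(n/K_1)^{1/\theta}$. For smaller $n$ use the single step $1/6$. □

For completeness we record the classical rate for the last iterate. The argument is that of Zamani and Glineur [12].

**Proposition 2.8** *For $0<\nu<1$, we have $\mathcal E_\nu(n)\le Kn^{-(1+\nu)/2}$.*

*Proof* Take $h_k=(n+1-k)n^{-1-1/s}$ and $T_k=h_k+\dots+h_n$. Define $z_1=P_\Gamma x_1$ and $z_{k+1}=z_k+(h_k/T_k)(x_{k+1}-z_k)$, so that $z_{n+1}=x_{n+1}$. Convexity and (2.3) give
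$$2(f(z_{k+1})-f(z_k))\le\frac{\|x_k-z_k\|^2-\|x_{k+1}-z_k\|^2+Kh_k^s}{T_k}.$$
For $k<n$ we have $\|x_{k+1}-z_{k+1}\|^2/T_{k+1}\le\|x_{k+1}-z_k\|^2/T_k$. Summation yields
$$2(f(x_{n+1})-f^*)\le\frac1{T_1}+K\sum_k\frac{h_k^s}{T_k}\le Kn^{-1+1/s}.\qquad\square$$

We turn to lower bounds. The following extension lemma is a special case of a theorem of Azagra, Le Gruyer and Mudarra [13]; we include a short proof.

**Lemma 2.9** *Let $\Phi$ be convex and differentiable on $\mathbb R^m$, and let $X$ be a finite set. Suppose that*
$$\|\nabla\Phi(x)-\nabla\Phi(y)\|^{1+1/\nu}\le K_0D_\Phi(x,y),\qquad x,y\in X.$$
*Then some $(\nu,K)$-smooth function on $\mathbb R^m$ has the same values and gradients as $\Phi$ on $X$. Here $K$ depends only on $\nu$ and $K_0$.*

*Proof* Let $l_y$ be the tangent affine function of $\Phi$ at $y$, and put $g(x)=\min_{y\in X}\{l_y(x)+K\|x-y\|^{1+\nu}\}$. We have
$$l_y(x)-l_{y'}(x)=D_\Phi(y,y')+\langle\nabla\Phi(y)-\nabla\Phi(y'),x-y\rangle.$$
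By Young's inequality, every $l_{y'}$ with $y'\in X$ lies below $g$ if $K$ is large. It then lies below the convex envelope $f$ of $g$ and touches $f$ at $y'$.

The inequality $g(x+w)+g(x-w)-2g(x)\le2K\|w\|^{1+\nu}$ passes to $f$ by translating convex combinations. Hence $f$ is differentiable and $D_f(x,y)\le2K\|x-y\|^{1+\nu}$. Finally, apply
$$\langle\nabla f(x)-\nabla f(y),w\rangle\le D_f(x,y)+D_f(x-w,x)$$
with $\|w\|=\|x-y\|$. □

**Theorem 2.10** *Let $0<\nu<1$, $0<\theta\le1$ and $\lambda\ge1$. Put*
$$A=(1-\nu)\theta,\qquad B=1-\theta,\qquad C_*=\frac{(A+B)^{A+B}}{A^AB^B}\ge1,$$
*where $0^0=1$. Suppose that*
$$C_*\lambda^{\nu\theta}>\nu(1+\lambda)^\theta.\tag{2.8}$$
*Then $\mathcal E_\nu(n)\ge cn^{-p}$, where $p=1/\theta-(1-\nu)/2$. Unconstrained problems of dimension at most $(n+1)^2$ suffice for this bound.*

In the construction, each step collects displacements created by earlier steps and amplifies them into a new direction. Accumulating errors in fresh coordinates is familiar from Harvey et al. [14], and chains triggered by selected long steps appear in [9]. We recall the idea of turning the gradient gradually, used in Case 3 below, from work of Ye and Liu on the Lipschitz case. We cannot give a precise reference for that work and use none of its results.

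*Proof* It suffices to treat a schedule $h_1,\dots,h_n$ of exactly $n$ steps, since the bound decreases with $n$.

*Step 1: windows and owners.* Put
$$\sigma=s/\theta,\qquad h_0=n^p,\qquad t_k=h_0+\dots+h_{k-1},\qquad T=t_{n+1}.$$
Note that $h_0^s=n^{\sigma-1}$ and $A=2/\sigma$. For $1\le j\le n$ define
$$\ell_j=\min(\lambda h_j,t_j),\qquad W_j=(t_j-\ell_j,t_j],\qquad U_j=(t_j-\ell_j,t_{j+1}].$$
Also put $U_0=(0,t_1]$, $W_{n+1}=(0,T]$ and $\ell_{n+1}=T$.

The *owner* of $t\in W_j$ is the largest $i<j$ with $t\in U_i$. Let $\mu_{ij}$ be the integral of $\theta(t_{i+1}-t)^{-B}$ over the points of $W_j$ owned by $i$. Each point of $U_i$ is owned by $i$ in exactly one later window, namely the first that contains it. Thus
$$\sum_{j>i}\mu_{ij}=|U_i|^\theta.\tag{2.9}$$
Write $b_{ij}=t_j-t_{i+1}$. If $i$ owns $t\in W_j$, then
$$b_{ij}+(t_{i+1}-t)=t_j-t<\ell_j,\tag{2.10}$$
and both summands are nonnegative. In particular, the weight at $t$ is at least $\theta(t_j-t)^{-B}$.

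Call $j\in\{1,\dots,n\}$ *ordinary* if $\lambda h_j\le t_j$, and set $\xi_j=1$. Otherwise set $\xi_j=(t_{j+1}/t_j)^{(s-1)/(\sigma-1)}$. Define
$$Q_j=|U_j|^s\xi_j^{1-\sigma}=\begin{cases}(\ell_j+h_j)^s,&j\text{ ordinary},\\ \ell_j^{s-1}(\ell_j+h_j),&\text{otherwise}.\end{cases}$$

*Step 2: relays.* Fix $j\in\{1,\dots,n\}$ and write $h=h_j$, $\ell=\ell_j$. A *relay from $i<j$ with gain $\gamma>0$* is a convex $C^1$ function $\phi:\mathbb R^2\to[0,\infty)$, together with a gradient trajectory $(y_k,\zeta_k)_{k=i+1}^{j+1}$ for the steps $h_{i+1},\dots,h_j$, such that:

- (R1) $y_k$ is nonincreasing from $h/\gamma$ to $0$, and $\zeta_k$ is nondecreasing with $\zeta_j=0$ and $\zeta_{j+1}=h$;
- (R2) $\phi=0$ on $\{y\le0,\ \zeta\ge\zeta_{i+1}\}$;
- (R3) $\|\nabla\phi\|\le K$, and $\nabla\phi$ is $(K/\ell)$-Lipschitz.

We claim that there are relays with gains $\gamma_{ij}$ such that
$$\Sigma_j:=\sum_{i<j}\mu_{ij}\gamma_{ij}^A\ge Q_j^{1/\sigma}.\tag{2.11}$$
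Here $\gamma_{ij}=0$ means that no relay from $i$ is used.

For $w>0$, let $\mathsf H_w$ vanish on $(-\infty,0]$ and have derivative $\min(r/w,1)$ at $r\ge0$. Suppose that $0<a\le1$ and $b_{ij}+w\le a^2h$. Consider
$$\phi(y,\zeta)=\mathsf H_w(ay-\zeta-a^2h+w).\tag{2.12}$$
It has a trajectory with constant gradient $(a,-1)$ up to index $j$ and with $(y_j,\zeta_j)=(ah,0)$. Conditions (R1) and (R2) hold, and so does (R3) if $w\ge c\ell$. The gain is $h/(a(h+b_{ij}))$.

We next fix some constants. By (2.8), choose $\epsilon\in(0,1/3)$ with
$$\frac{C_*}\nu\cdot\frac{1-(3\epsilon)^{\nu\theta}}{1+2\epsilon}\ge(1+\lambda)^\theta\lambda^{-\nu\theta}.\tag{2.13}$$
The function $\mathsf a(r)=\sqrt{1+\epsilon^2-r^2}+\epsilon(1-r)$ decreases on $[0,1]$ from at most $1+2\epsilon$ to $\epsilon$. It satisfies $-\mathsf a'(r)\mathsf a(r)\ge r+\epsilon^2$. Put
$$v_m=(\mathsf a(m/J),-m/J)\quad(0\le m\le J),\qquad e_m=v_{m-1}-v_m\quad(1\le m\le J).$$
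By the differential inequality, we can fix an integer $J$ so large that $\kappa:=\min_m\langle e_m,v_m\rangle>0$. Both entries of each $e_m$ are positive. Every vector $v=v_0-\sum c_me_m$ with $c_m\in[0,1]$ satisfies
$$v\in[\epsilon,1+2\epsilon]\times[-1,0],\qquad|\langle e_m,v\rangle|\le5.\tag{2.14}$$
Finally, put $\vartheta_0=\epsilon^2/(2\lambda)$, and choose positive $\vartheta_1,\dots,\vartheta_{2J+1}$ successively so that
$$\vartheta_{m+1}\le\frac\kappa{\kappa+6}\vartheta_m,\qquad\vartheta_m(8\lambda\vartheta_{m+1})^{-A/2}\ge4.$$

*Case 1: $h>3\ell$.* Then $j$ is not ordinary. For each owner use (2.12) with $w=\ell/20$ and $a^2=(b_{ij}+w)/h$. If $i$ owns $t_j-r\ell$, then (2.10) gives
$$\gamma_{ij}^2\ge(1+h/\ell)\psi(r),\qquad\psi(r)=\frac{3}{4(r+1/20)(1+r/3)^2}.$$
Since $-\int_0^1\log(r+1/20)\,dr>0.79$, we have $\int_0^1\log\psi>0.79-\frac13-\frac13>0$. As $\psi$ is decreasing and $\theta\le1$, Jensen's inequality gives
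$$\int_0^1\psi(r)^{A/2}\,d(r^\theta)\ge\int_0^1\psi(r)^{A/2}\,dr\ge1.$$
Hence $\Sigma_j\ge\ell^\theta(1+h/\ell)^{A/2}=Q_j^{1/\sigma}$.

*Case 2: $h\le3\ell$, and for some $0\le m\le2J$ no number $t_j-t_k$, $1\le k\le j$, lies in $(\vartheta_{m+1}\ell,\vartheta_m\ell]$.* Every owner of a point within $\vartheta_m\ell$ of $t_j$ then has $b_{ij}\le\vartheta_{m+1}\ell\le h$. For these owners use (2.12) with $w=\vartheta_{m+1}\ell$ and $a^2=2\lambda\vartheta_{m+1}$. Their gains are at least $1/(2a)$, so
$$\Sigma_j\ge(\vartheta_m\ell)^\theta(8\lambda\vartheta_{m+1})^{-A/2}\ge4\ell^\theta\ge Q_j^{1/\sigma}.$$

*Case 3: neither of the above holds.* We can choose $1\le k_0<\dots<k_J<j$ with
$$\tau_m:=t_j-t_{k_m}\in(\vartheta_{2m+1}\ell,\vartheta_{2m}\ell].$$
Put $w=\vartheta_{2J+1}\ell$. Define planar points by $\mathbf p_{k+1}=\mathbf p_k-h_kg_k$, where
$$g_k=\begin{cases}v_0,&k<k_0,\\ v_{m-1}-\mathsf H_w'(L_m(\mathbf p_k))e_m,&k_{m-1}\le k<k_m,\\ v_J,&k_J\le k\le j,\end{cases}
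\qquad L_m(\mathbf p)=\langle e_m,\mathbf p_{k_{m-1}}-\mathbf p\rangle.$$
Translate them so that $\mathbf p_j=(\epsilon h,0)$. Then $\mathbf p_{j+1}=(0,h)$. Set
$$\Lambda(\mathbf p)=\langle v_0,\mathbf p\rangle+\sum_{m=1}^J\mathsf H_w(L_m(\mathbf p)),\qquad\phi=\mathsf H_w\big(\Lambda-\Lambda(\mathbf p_j)+w\big).$$
This function is convex and satisfies (R3).

The increment of $L_m$ at step $k$ is $h_k\langle e_m,g_k\rangle$. It is always at least $-5h_k$. For $k<k_m$ it is at least $\kappa h_k$, because $g_k-v_m$ is then a nonnegative combination of $e_1,\dots,e_m$. Consequently $L_m(\mathbf p_k)\le0$ for $k\le k_{m-1}$, while
$$L_m(\mathbf p_k)\ge\kappa(\tau_{m-1}-\tau_m)-5\tau_m\ge\tau_m\ge w\qquad(k_m\le k\le j).$$
Thus $\nabla\Lambda(\mathbf p_k)=g_k$ for all $k\le j$.

By (2.14), $\Lambda$ increases in $y$ and does not increase in $\zeta$. Hence $\Lambda(\mathbf p_k)\ge\Lambda(\mathbf p_j)$, and so $\nabla\phi(\mathbf p_k)=g_k$ for $k\le j$. All the points have $\zeta\ge-\tau_0$. On $\{y\le0,\ \zeta\ge-\tau_0\}$, (2.14) gives
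$$\Lambda-\Lambda(\mathbf p_j)+w\le-\epsilon^2h+\tau_0+w\le0.$$

Starting this trajectory at $\mathbf p_{i+1}$ therefore gives a relay from any $i<j$, with
$$\gamma_{ij}\ge\frac h{\epsilon h+(1+2\epsilon)b_{ij}}\ge\frac h{(1+2\epsilon)(b_{ij}+3\epsilon\ell)}.$$
Use the inequality $u^Av^B\le(u+v)^{A+B}/C_*$, together with (2.10), (2.13) and $A+B=1-\nu\theta$. We obtain
$$\Sigma_j\ge\frac{\theta C_*h^A}{1+2\epsilon}\int_0^\ell(r+3\epsilon\ell)^{\nu\theta-1}dr\ge\ell^\theta\Big(1+\frac1\lambda\Big)^\theta\Big(\frac{\lambda h}\ell\Big)^A.$$
For ordinary $j$, the right side equals $Q_j^{1/\sigma}$. Otherwise $\lambda h/\ell>1$, and it is at least $\ell^\theta(1+h/\ell)^{A/2}=Q_j^{1/\sigma}$. This proves (2.11).

*Step 3: amplitudes.* Define recursively
$$N_0=n,\qquad N_j=\xi_j\Big(1+\sum_{i<j}\mu_{ij}\rho_i\Big),\qquad\rho_j=\frac{N_j}{|U_j|^\theta},\qquad r_j^2=|U_j|^\theta\rho_j^{1-\sigma}.$$
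Then $r_j^2=|U_j|^sN_j^{1-\sigma}$, so $r_0=1$. For $1\le j\le n$ we have $N_j\ge\xi_j$, and hence
$$r_j^2\le Q_j\le Kh_j^2\ell_j^{s-2}\le Kh_j^s.\tag{2.15}$$
Hölder's inequality and (2.11) give
$$\sum_i\mu_{ij}\gamma_{ij}^2\rho_i^{1-\sigma}\ge\Sigma_j^\sigma\Big(\sum_i\mu_{ij}\rho_i\Big)^{1-\sigma}\ge r_j^2.$$
We can therefore choose $r_{ij}\ge0$, vanishing when $\gamma_{ij}=0$, such that
$$r_{ij}^2\le\mu_{ij}\rho_i^{1-\sigma},\qquad\sum_{i<j}\gamma_{ij}^2r_{ij}^2=r_j^2\qquad(1\le j\le n).$$
Put $r_{i,n+1}^2=\mu_{i,n+1}\rho_i^{1-\sigma}$ and $E=\sum_ir_{i,n+1}^2$. By (2.9), $\sum_{l>j}r_{jl}^2\le r_j^2$. In particular, $E\le KT^s$.

The quantities $\mathcal N_j=\sum_{i<j\le l}\mu_{il}\rho_i$ satisfy $\mathcal N_1=n$ and $\mathcal N_{j+1}\le\xi_j(\mathcal N_j+1)$. Therefore
$$\mathcal N_{n+1}\le2n(T/h_0)^{(s-1)/(\sigma-1)}.$$
Also $\sum_i\mu_{i,n+1}\ge T^\theta$ by (2.10). A second use of Hölder's inequality gives
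$$E\ge T^s\mathcal N_{n+1}^{1-\sigma}\ge2^{1-\sigma}T/h_0.\tag{2.16}$$

*Step 4: assembly.* Take mutually orthogonal spaces $V_0,\dots,V_n$ of dimension $n+1$. In $V_j$ choose two orthonormal families $(o_{ij})_{0\le i<j}$ and $(d_{jl})_{j<l\le n+1}$ with
$$\langle o_{ij},d_{jl}\rangle=\gamma_{ij}r_{ij}r_{jl}/r_j^2.$$
This rank-one matrix has norm at most $1$. The required Gram matrix is thus positive semidefinite, and the families exist.

For $j\le n$ and $r_{ij}>0$, put $u_{ij}=\gamma_{ij}r_{ij}/h_j$. With $\phi$ the corresponding relay, define
$$\phi_{ij}(x)=u_{ij}^2\,\phi\big(\langle d_{ij},x\rangle/u_{ij},\ \langle o_{ij},x\rangle/u_{ij}\big).$$
Let $(y_k^{ij},\zeta_k^{ij})$ be $u_{ij}$ times the relay trajectory, extended constantly for $k\le i+1$ and for $k\ge j+1$. Thus $y_k^{ij}$ decreases from $r_{ij}$ to $0$, and $\zeta_k^{ij}$ ends at $\gamma_{ij}r_{ij}$.

For $j=n+1$ and $r_{ij}>0$, put
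$$u_{ij}=\frac{r_{ij}}{2T},\qquad\phi_{ij}(x)=u_{ij}^2\mathsf H_T\big(\langle d_{ij},x\rangle/u_{ij}\big),\qquad y_k^{ij}=u_{ij}\big(2T-(t_k-t_{i+1})_+\big).$$
Here $y_k^{ij}\ge u_{ij}T$, so for $k>i$ this is again a gradient trajectory. If $r_{ij}=0$, all these objects are zero.

Let $\Phi_j=\sum_i\phi_{ij}$ and $\Phi=\sum_j\Phi_j$. For $1\le k\le n+1$ define
$$x_k=\sum_ly_k^{0l}d_{0l}+\sum_{j=1}^n\Big(\sum_{i<j}\zeta_k^{ij}o_{ij}-\sum_{l>j}(r_{jl}-y_k^{jl})d_{jl}\Big).$$
For $k\le j$ we have $\langle o_{ij},x_k\rangle=\zeta_k^{ij}$ and $\langle d_{jl},x_k\rangle\le0$. For $k>j$ we have
$$\langle d_{jl},x_k\rangle=y_k^{jl},\qquad\langle o_{ij},x_k\rangle=\gamma_{ij}r_{ij}\Big(1-r_j^{-2}\sum_lr_{jl}(r_{jl}-y_k^{jl})\Big)\ge0.$$
So for $i<k\le j$, the function $\phi_{ij}$ is evaluated on its prescribed trajectory. For all other $k$ it vanishes at $x_k$, by (R2) or the definition of $\mathsf H_T$. Being nonnegative, it then also has zero gradient there. It follows that
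$$x_{k+1}=x_k-h_k\nabla\Phi(x_k).$$

Let $z$ be $x_1$ with its $V_0$ component removed. Every $\phi_{ij}$ vanishes at $z$, so $z$ minimizes $\Phi$. Moreover $\|x_1-z\|\le r_0=1$. By (2.16),
$$\Phi(x_{n+1})-\Phi(z)\ge\frac T2\sum_iu_{i,n+1}^2=\frac E{8T}\ge cn^{-p}.\tag{2.17}$$

*Step 5: Hölder regularity.* For fixed $j$, the functions $\phi_{ij}$ act on mutually orthogonal subspaces. Hence $\nabla\Phi_j$ is $(K/\ell_j)$-Lipschitz. By (2.15) and $E\le KT^s$,
$$\|\nabla\Phi_j\|^2\le K\sum_iu_{ij}^2\le K\ell_j^{s-2}.$$

If $j\le n$ and $\nabla\Phi_j(x_k)\ne0$, then $0\le t_j-t_k<\ell_j$ by (2.10). Suppose that $m$ such indices have $\ell_j\in[L,2L)$. Each has $h_j\ge L/\lambda$, so the inequality for the largest of them gives $(m-1)L/\lambda<2L$. Thus $m\le2\lambda+1$.

Take $x,y\in X=\{z,x_1,\dots,x_{n+1}\}$, and put $\Delta_j=\nabla\Phi_j(x)-\nabla\Phi_j(y)$. We have just shown that each dyadic range of $\ell_j$ contains boundedly many nonzero $\Delta_j$. Inequality (1.4) applies to each $\Phi_j$ and gives $\sum_j\ell_j\|\Delta_j\|^2\le KD_\Phi(x,y)$. Split the indices according to whether $\ell_j\le L$, and use the Cauchy–Schwarz inequality for $\ell_j>L$. For every $L>0$ this gives
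$$\Big\|\sum_j\Delta_j\Big\|\le KL^{(s-2)/2}+K\big(D_\Phi(x,y)/L\big)^{1/2}.$$
Optimizing in $L$ yields $\|\nabla\Phi(x)-\nabla\Phi(y)\|\le KD_\Phi(x,y)^{\nu/(1+\nu)}$.

Lemma 2.9 now provides a $(\nu,K)$-smooth $f$, with $K\ge1$, that has the trajectory $(x_k)$, the minimizer $z$, and the error (2.17). Finally put $a=K^{-1/(1-\nu)}$. The function $a^2f(\cdot/a)$ is $(\nu,1)$-smooth and has the trajectory $(ax_k)$ for the same steps. Its initial distance is at most $1$, and its error is at least $ca^2n^{-p}$. □

**Corollary 2.11** *Let $0<\nu\le1$. There is $p>(1+\nu)/2$ with $\mathcal E_\nu(n)=O(n^{-p})$ if and only if $\nu>1/2$. Moreover:*

- (i) *if $\nu<1/2$, then $cn^{-(1+\nu)/2}\le\mathcal E_\nu(n)\le Kn^{-(1+\nu)/2}$;*
- (ii) *for every $\eta>0$, we have $c_\eta n^{-3/4-\eta}\le\mathcal E_{1/2}(n)\le Kn^{-3/4}$.*

*Proof* With $\lambda=1$, condition (2.8) holds whenever $2^\theta\nu<1$. Take $\theta=1$ if $\nu<1/2$, and $\theta<1$ arbitrarily close to $1$ if $\nu=1/2$. The upper bounds are Proposition 2.8 and Theorem 2.7. □

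**Remark 2.12** For $\nu=1$, Theorem 2.7 cannot be deduced from [8] by extending $f$ to $H$. For $0<a<1$, consider
$$f(u,v)=\tfrac12v^2+av\log u-2a^2\log u\qquad\text{on }[a,1]\times[0,a].$$
Its Hessian is positive semidefinite with trace at most $3$, so $f$ is $(1,3)$-smooth. For $y=(a,0)$ and $x=(1,0)$,
$$D(y,x)\le2a^2\log(1/a),\qquad\|\nabla f(y)-\nabla f(x)\|\ge a\log(1/a).$$
Thus (1.4), and hence any convex extension with $L$-Lipschitz gradient, requires $L\ge\frac14\log(1/a)$.

**Remark 2.13** We have not determined the best exponent for $\nu>1/2$, but the two bounds can be close. For $\nu=3/4$, use $t=1/5$ in Theorem 2.7 and $(\theta,\lambda)=(0.885,3)$ in Theorem 2.10. This gives
$$cn^{-1.01}\le\mathcal E_{3/4}(n)\le Kn^{-0.99},$$
whereas the classical exponent is $0.875$.

## 3 Applications

We apply Theorem 2.7 to the two model problems of [2], with the squared residual replaced by an $r$-th power. Fix $3/2<r\le2$ and $\nu=r-1$, and let $p>r/2$ be as in that theorem. In each problem we assume that a minimizer lies within distance $R$ of $x_1$. We use the schedule with at most $n$ steps, multiplied by $R^{2-r}/M$, and call its last iterate $\hat x$.

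We need the standard fact that $J_r(w)=\|w\|^{r-2}w$, with $J_r(0)=0$, is $\nu$-Hölder with constant at most $2$ on a Hilbert space.

### 3.1 Split feasibility problem

For $i=1,\dots,m$, let $L_i:H\to H_i$ be nonzero bounded linear operators between Hilbert spaces, and let $Q_i\subset H_i$ be nonempty closed convex sets. Put
$$f(x)=\frac1r\sum_i\operatorname{dist}(L_ix,Q_i)^r,\qquad M=2\sum_i\|L_i\|^r.$$

**Corollary 3.1** *The iteration*
$$x_{k+1}=P_C\Big(x_k-h_k\sum_iL_i^*J_r(L_ix_k-P_{Q_i}L_ix_k)\Big)$$
*satisfies $f(\hat x)-\min_Cf\le KMR^rn^{-p}$.*

*Proof* The displayed sum is $\nabla f(x_k)$. Each $I-P_{Q_i}$ is nonexpansive, so $f$ is $(\nu,M)$-smooth. □

### 3.2 Convexly constrained linear inverse problem

Let $L:H\to L^r(\Omega)$ be a nonzero bounded linear operator, and let $b\in L^r(\Omega)$. Put $f(x)=\frac1r\|Lx-b\|_r^r$ and $M=2\|L\|^r$.

**Corollary 3.2** *The projected Landweber iteration*
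$$x_{k+1}=P_C\Big(x_k-h_kL^*\big(|Lx_k-b|^{r-2}(Lx_k-b)\big)\Big)$$
*satisfies $f(\hat x)-\min_Cf\le KMR^rn^{-p}$.*

*Proof* Apply the scalar estimate for $J_r$ pointwise and take the norm in $L^{r/(r-1)}(\Omega)$. This shows that $f$ is $(\nu,M)$-smooth. □

**Remark 3.3** Our schedules depend on $\nu$, $M$, $n$ and, when $\nu<1$, on $R$. The lower bounds concern the last iterate, predetermined positive steps, and the full class of Definition 1.1. They do not exclude faster rates for adaptive steps, for methods with momentum, or for the special objectives of this section.
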